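\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\J}{\mathcal{J}}
\newcommand{\Q}{\mathcal{Q}}
\renewcommand{\thealgorithm}{Online\_Sum}

\begin{document}

\title{A short proof of 2-competitiveness for joint replenishment with one resource and unit-time jobs under min-sum criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online scheduling of unit-time jobs on a single machine, where a job may start only after a common resource has been replenished at or after its release date. Every replenishment has the same fixed cost. Gy\"orgyi, Kis, Tam\'asi and B\'ek\'esi gave 2-competitive threshold algorithms for minimizing the replenishment cost plus either the total completion time or the total flow time. We prove both guarantees, for the same algorithms, by one short argument. It rests on a single inequality that bounds how far a set of jobs can lag behind an optimal schedule.
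\end{abstract}

\section{Introduction}\label{sec:intro}
In the Joint Replenishment Problem (JRP), demands arrive over time and are served by orders whose cost does not depend on the quantity ordered. Waiting lets more demands share an order, but it delays those already present. Gy\"orgyi, Kis, Tam\'asi and B\'ek\'esi~\cite{gktb} added a machine to this model: each demand is a job, which has to be processed once its resources have been ordered.

Their main result on online min-sum criteria concerns one resource and unit-time jobs. The algorithm orders as soon as the machine is free and the scheduling cost of the waiting jobs reaches the cost of an order. This rule is 2-competitive both for the total completion time and for the total flow time \cite[Theorems 10 and 13]{gktb}. We give a simpler proof of this result. The offline and maximum flow time results of \cite{gktb} are not considered here.

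The difficulty is that delays propagate: jobs that were held back occupy the machine and hold back later jobs. We control this effect by one inequality. If an order costs $K$, then any $b$ jobs served by the same order of the algorithm lag behind an optimal schedule by at most $K+b^2/4$ in total. With this bound, every order of the algorithm can be paid for separately, whatever happened before it.

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:prob} defines the problem and summarizes the result. Section~\ref{sec:online} contains the algorithm and the proof, and Section~\ref{sec:concl} closes the paper.

\section{Literature review}\label{sec:lit}
With one item type and no machine, the online JRP with linear delay costs is the TCP acknowledgment problem. Dooly et al.~\cite{dooly} show that ordering when the accumulated delay reaches the ordering cost is 2-competitive, and that no deterministic algorithm does better. The standard analysis asks whether an optimal solution orders between two consecutive orders of the algorithm, and so does ours. Bhore et al.~\cite{bhore} study this rule under more general delay costs. For several item types, Buchbinder et al.~\cite{buchbinder} give a 3-competitive algorithm, and Bienkowski et al.~\cite{bienkowski} prove a lower bound of 2.754.

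The combination with single machine scheduling is due to Gy\"orgyi et al.~\cite{gktb}, and the sequel \cite{gkt} treats the maximum flow time. Lu et al.~\cite{lu} obtain ratio 2 for equal-length jobs and total flow time on a batch machine. There the jobs of a batch run simultaneously, so they do not queue behind one another.

The only earlier analysis of the present result that we know of is in \cite{gktb}, where the two criteria have separate proofs. Both divide the schedule into blocks, one for each order, and split every busy period at the first block before which the optimum makes no new order. For the flow time, the first block of a busy period then needs a calculation with two subcases, and the later blocks need a different estimate, based on the number of jobs waiting before the period starts.

We take from \cite{gktb} the accounting by blocks, the easy case in which the optimum does not order, and the grouping of jobs by the orders of the optimum. The new step is Lemma~\ref{lem:lag}, which replaces all the remaining estimates. Instead of the jobs waiting before a busy period, it counts those that the optimum has already started. No result of \cite{gktb} is assumed.

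\section{Problem statement and overview of the results}\label{sec:prob}
A single machine has to process the jobs $\J=\{1,\ldots,n\}$ without preemption. The jobs have unit processing times and release dates $0\leq r_1\leq\cdots\leq r_n$. As in the analysis of \cite{gktb}, the release dates are integers; Remark~\ref{rem:real} removes this assumption. There is one resource, and each replenishment costs $K\geq 0$.

A \emph{solution} $(S,\Q)$ consists of starting times $S_j$ and a finite set $\Q$ of replenishment times. It is \emph{feasible} if no two jobs overlap and $\Q\cap[r_j,S_j]\neq\emptyset$ for every $j$. Job $j$ has completion time $C_j=S_j+1$ and flow time $F_j=C_j-r_j$, and the replenishment cost is $c_\Q=K|\Q|$. In the notation of \cite{gktb}, the two problems are
\[
1|jrp,s=1,p_j=1,r_j|\textstyle\sum C_j+c_\Q
\quad\text{and}\quad
1|jrp,s=1,p_j=1,r_j|\textstyle\sum F_j+c_\Q .
\]
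To treat them together, let the \emph{cost of job $j$} be $C_j-a_j$, where $a_j:=0$ in the first problem and $a_j:=r_j$ in the second. The upper bound uses only that $a_j\leq r_j$.

An online algorithm learns of each job at its release date and cannot revoke its decisions. It is \emph{$\alpha$-competitive} if on every input its cost is at most $\alpha$ times the offline optimum.

\begin{example}\label{ex:six}
Consider the total flow time with $K=2$ and release dates $1,2,2,4,5,5$. If we replenish at $2$ and $5$, the jobs can start at $2,3,\ldots,7$, for a cost of $4+14=18$. If we replenish at $1,2,4$ and $5$, every job can start one unit earlier, for a cost of $8+8=16$. The second solution is optimal. Indeed, it suffices to replenish at release dates, time $5$ is necessary, and the seven proper subsets of $\{1,2,4\}$ lead to the costs $17,18,20,24,27,30$ and $34$.
\end{example}

\noindent{\em Results of the paper}. Theorem~\ref{thm:main} states that the threshold algorithms of \cite{gktb} are 2-competitive for these two problems, and that their analysis is tight. The proof also avoids an estimate of the original flow time proof that fails on Example~\ref{ex:six}, see Remark~\ref{rem:gap}.

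\medskip
\noindent{\em Preliminaries}. Let $G(x):=1+2+\cdots+x=x(x+1)/2$.

\begin{observation}\label{obs:order}
Some optimal solution has integer starting times and processes the jobs in the order $1,\ldots,n$.
\end{observation}
\begin{proof}
Rounding down all starting and replenishment times preserves feasibility and does not increase the cost. If $j<k$ but $S_k<S_j$, exchange the two jobs. The replenishment in $[r_k,S_k]$ serves both of them, and the cost is unchanged.
\end{proof}

\section{Competitive analysis for min-sum criteria}\label{sec:online}
\subsection{Online algorithm for $\sum C_j+c_\Q$ and $\sum F_j+c_\Q$}

\begin{algorithm}[ht]
\caption{}\label{alg:sum}
Initialization: $t:=0$.
\begin{enumerate}
\item Let $B_t$ be the set of jobs released by time $t$ and not yet scheduled.\label{step:first}
\item Test whether $B_t$ is non-empty and its jobs would cost at least $K$ in total if processed from $t$ in index order without idle time. If so, replenish at $t$, schedule them in this way, and let $t:=t+|B_t|$. If not, let $t:=t+1$.\label{step:test}
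\item Return to step~\ref{step:first}.
\end{enumerate}
\end{algorithm}

The quantity compared with $K$ in Algorithm~\ref{alg:sum} is $\sum_{j\in B_t}(t-a_j)+G(|B_t|)$. The two choices of $a_j$ thus give Algorithms Online\_SumCj and Online\_SumFj of \cite{gktb}; the condition $B_t\neq\emptyset$ matters only if $K=0$. This quantity grows without bound while a job waits, so every job gets scheduled.

Let $(S,\Q)$ be the solution of the algorithm, with replenishment times $t_1<t_2<\cdots$, and put $t_0:=-1$. The \emph{block} $B_{t_i}$ consists of the jobs released in $(t_{i-1},t_i]$. Fix an optimal solution $(S^\star,\Q^\star)$ as in Observation~\ref{obs:order}. For $P\subseteq\J$, let $c(P)$ and $c^\star(P)$ be the total cost of the jobs of $P$ in $S$ and in $S^\star$, respectively. The \emph{lag} of job $j$ is $S_j-S^\star_j$, which may be negative. Thus $c(P)-c^\star(P)$ is the total lag of $P$.

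\begin{lemma}\label{lem:lag}
If $P$ is a subset of a block, then $c(P)-c^\star(P)\leq K+|P|^2/4$.
\end{lemma}
\begin{proof}
Consider the busy period of $S$ (a maximal interval without idle time) that contains the block, and let it begin at $t$. Its consecutive jobs start exactly one unit apart in $S$ and at least one unit apart in $S^\star$, so their lags are non-increasing. It therefore suffices to bound the total lag of the first $b:=|P|$ jobs of the period. Suppose that $m$ of these start before $t$ in $S^\star$. They are the first $m$, since the job order is the same.

If $m>0$, these $m$ jobs are released by $t-1$. The machine is idle in $[t-1,t]$ in $S$, so the test at $t-1$ failed, and they were the first $m$ jobs of $B_{t-1}$. In the rejected schedule each such job $j$ would have started at $S_j-1$, at cost $S_j-a_j\geq S_j-S^\star_j$. Job costs are positive, so these $m$ lags add up to less than $K$.

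Each of the other $b-m$ jobs has lag at most $m$, because the first of them starts at $t+m$ in $S$ and not before $t$ in $S^\star$. The total lag is thus at most $K+m(b-m)\leq K+b^2/4$.
\end{proof}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:sum} is 2-competitive for the online problems $1|jrp,s=1,p_j=1,r_j|\sum C_j+c_\Q$ and $1|jrp,s=1,p_j=1,r_j|\sum F_j+c_\Q$. For neither problem does it achieve a smaller ratio independent of $K$.
\end{theorem}
\begin{proof}
Fix a block $B=B_{t_i}$, and let $k$ be the number of replenishments of $\Q^\star$ in the open interval $(t_{i-1},t_i)$. These intervals are disjoint and the blocks partition $\J$, so it suffices to prove
\begin{equation}\label{eq:block}
K+c(B)\leq 2\bigl(kK+c^\star(B)\bigr).
\end{equation}
The $k$ replenishments cut $(t_{i-1},t_i]$ into $k+1$ intervals of the form $(\tau',\tau]$. The jobs released in one such interval form a (possibly empty) \emph{group}. Since $\Q^\star$ has no replenishment in $(\tau',\tau)$, every job $j$ of the group satisfies
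\begin{equation}\label{eq:group}
r_j\leq\tau\leq S^\star_j.
\end{equation}

If $k=0$, then by \eqref{eq:group} no job of $B$ starts before $t_i$ in $S^\star$. Hence $c^\star(B)\geq c(B)\geq K$, where the last inequality is the test of step~\ref{step:test}. This gives \eqref{eq:block}.

Now let $k\geq 1$. By \eqref{eq:group}, a group of $x$ jobs costs at least $G(x)\geq x^2/2$ in $S^\star$. If $P$ is the union of at most two groups, of sizes $x,y\geq 0$, then $c^\star(P)\geq (x^2+y^2)/2\geq |P|^2/4$, and Lemma~\ref{lem:lag} yields
\begin{equation}\label{eq:part}
c(P)\leq K+2c^\star(P).
\end{equation}
Merging the first two groups partitions $B$ into $k$ such sets. Summing \eqref{eq:part} over them gives $K+c(B)\leq (k+1)K+2c^\star(B)$, and \eqref{eq:block} follows from $k+1\leq 2k$.

For tightness, take as in \cite{gktb} one job released at $0$ and an integer $K\geq 1$. The algorithm starts it at $K-1$ and pays $2K$, whereas the optimum is $K+1$. The ratio tends to 2 as $K$ grows.
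\end{proof}

\subsection{Remarks on the analysis}

\begin{remark}\label{rem:real}
Theorem~\ref{thm:main} also holds for real release dates, although the algorithm acts only at integer times and the optimum need not. The exchange argument of Observation~\ref{obs:order} still applies, and integrality was used only to obtain \eqref{eq:part} through Lemma~\ref{lem:lag}.

In the proof of the lemma, let $m$ count the jobs with $S^\star_j\leq t-1$ instead. Their lags add up to at most $K$ as before, and the other lags are at most $m+1$. Hence $c(P)-c^\star(P)\leq K+(m+1)(b-m)$. If $P$ consists of groups of sizes $x$ and $y$, where $x+y=b$, then
\[
(m+1)(b-m)\leq\frac{(b+1)^2}{4}\leq G(x)+G(y)+\frac14 .
\]
Both $(m+1)(b-m)$ and $G(x)+G(y)$ are integers, so $(m+1)(b-m)\leq G(x)+G(y)\leq c^\star(P)$. This is again \eqref{eq:part}.
\end{remark}

\begin{remark}\label{rem:gap}
The last part of the flow time proof in the arXiv version of \cite{gktb} treats a block $B$ that follows its predecessor without idle time and has $k\geq 1$. It uses the estimate $c^\star(B)\geq G(|B|)$, which holds for a group but can fail for a block. In Example~\ref{ex:six} the algorithm produces the first solution, and both blocks have $k=1$. The second block has three jobs, yet its flow time in the optimal solution is $1+1+2=4<G(3)$. Theorem~\ref{thm:main} shows that the result stated in \cite{gktb} is nevertheless correct.
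\end{remark}

\section{Conclusions}\label{sec:concl}
For one resource and unit-time jobs, a single bound on the total lag gives the ratio 2 for both the total completion time and the total flow time. The proof relies on the algorithm and the optimum processing the jobs in the same order. This property is lost when the jobs have weights or require different resources. Does some form of Lemma~\ref{lem:lag} hold in those settings?

\end{document}
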